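# An Asymptotic Approximation Scheme for Critical Area in Gridless Routing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove approximation guarantees for the critical area of a finished layout, rather than for an estimate of it in a global routing graph. We assume the usual inverse-cube defect law, a fixed number of alternating horizontal and vertical planes, square pins, no blockages, and freely chosen wire widths and spacings. A deterministic polynomial-time algorithm draws all wires and vias with critical area at most $(1+\epsilon)\,\mathrm{OPT}+O_\epsilon(\Psi)$. Here $\Psi$ is the critical area of the pins alone. It is $O(\mathrm{OPT})$, and it is $O(n\log n)$ for $n$ pins if the ratio of chip size to pin size is polynomial. The same layout is within a constant factor of all layouts, including those with arbitrary shapes and redundant wires. If cells may also be placed and scaled freely, the optimum for a bounded-degree graph is proportional to its size plus its crossing number.

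**Categories and Subject Descriptors**

B.7.2 [**Integrated Circuits**]: Design Aids—*Placement and Routing*; F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems—*Routing and Layout*

**General Terms**

Algorithms, Theory

**Keywords**

Critical area, detailed routing, approximation schemes, crossing number, yield optimization

## 1. INTRODUCTION

A random particle can damage a chip by joining two nets or by cutting a wire. The expected number of such faults is proportional to the critical area of the layout [12], which depends on the exact position and width of every wire. Global routing, the stage for which performance guarantees are known, does not determine these positions.

Building on Vygen [19], Müller [13] showed how to minimize spacing-dependent costs almost optimally in a global routing graph. He derived such costs from the critical area of equally spaced parallel wires. He also named two simplifications: the costs are linear in the extra spacing, and a detailed router may be unable to realize the assigned spacing. Müller, Radke and Vygen [14] removed the first by allowing convex costs. The second remains. These guarantees compare global routings with each other. They do not show that some layout attains the computed cost, or that no layout does much better.

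Methods for later stages, such as yield-driven compaction [6] and track routing [7], work within a given topology or global routing. We know of no algorithm whose final layout is provably close to the best of all layouts. Under rigid design rules one also faces the disjoint paths problem in grids, for which almost polynomial hardness of approximation is known [8].

We close this gap for gridless routing without blockages, under the defect law of [13]. Let $\Psi$ be the critical area that every layout incurs because a defect can cover a pin.

- In polynomial time we compute a layout of critical area at most $(1+\epsilon)\,\mathrm{OPT}+O(\epsilon^{-11}\Psi)$, where OPT refers to layouts that follow the preferred directions (Theorem 8). We can also compete with layouts that obey a minimum spacing rule. Our layout then obeys the rule up to a factor depending on $\epsilon$, provided that pins are larger than the spacing by a logarithmic factor.
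- The same layout is within a constant factor of layouts of arbitrary geometry (Theorem 9).
- If cells can be placed and scaled freely, the minimum critical area of a bounded-degree graph $H$ is $\Theta(|V(H)|+\mathrm{cr}(H))$ (Theorem 10). Chip area admits no such formula, since some planar graphs need area $\Omega(|V|\log|V|)$ [11].

The starting point is that critical area under this law does not change with scale. A square crossed by $h$ wires costs about $h^2$, whatever its size. We show that the parallel-wire formula of [13], with optimized width, gives the exact leading constant for both the lower and the upper bound.

Several tools are borrowed. The graded tiling and the integral that counts its tiles come from mesh generation [4, 18]. We displace a grid at random, in the spirit of Arora [1]. Rerouting is analyzed with Rosenthal's potential [17], the equilibrium inequality of [3] and exponential prices as in [2].

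Section 2 defines the problem, and section 3 bounds the critical area along a line. Section 4 turns any layout into a fractional global routing, and section 5 finds an integral routing that is almost as good. Section 6 turns it back into a layout. The theorems are proved in section 7.

## 2. THE YIELD OPTIMIZATION PROBLEM

Distances are measured in the maximum norm, and squares are closed and axis-parallel. For a square $T$, we write $aT$ for the concentric square with $a$ times its side.

The chip is $Q=[0,W]^2$. There are $Z\ge2$ wiring planes. Odd planes are horizontal and even planes are vertical. Below each wiring plane lies a via plane, and the vias of the lowest one are called *contacts*. An instance consists of $n$ pairwise disjoint squares in $Q$, the *pins*, partitioned into *nets* of at least two pins each. Let $s$ be the smallest side of a pin.

A *wire* is a closed rectangle in a wiring plane. Its *axis* is its center line in the direction of the plane. A *cross-section* is a segment that spans its width, perpendicular to the axis. A *via* is a square in a via plane. It joins the axes that pass through its center in the adjacent wiring planes.

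A *layout* assigns finitely many wires and vias in $Q$ to each net, subject to two conditions. Shapes of different nets in the same plane are disjoint. The axes and vias of each net form a connected stick figure, with a contact inside each of its pins. The layout has *spacing* $d_0\ge0$ if different nets are at least $d_0$ apart in every wiring plane.

As in [15], a defect is a square, given by a plane, a center $p\in Q$ and a radius $r$. It causes a *short* if it meets two nets. It causes an *open* if it contains a cross-section of a wire or a whole via. Let $t^z_{\rm short}(p)$ and $t^z_{\rm open}(p)$ be the smallest radii that cause these faults in plane $z$.

Radii have density proportional to $r^{-3}$, and as in [13] the lower cutoff of this law is taken to lie below all harmful radii. Integration over $r$ gives the critical area of a layout $\Lambda$:

$$\operatorname{crit}(\Lambda):=\sum_z\int_Q\phi_z(p)\,dp,\qquad \phi_z:=\frac{\kappa^z_{\rm short}}{(t^z_{\rm short})^2}+\frac{\kappa^z_{\rm open}}{(t^z_{\rm open})^2}.\tag{1}$$

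The sum runs over all wiring and via planes, and the weights $\kappa$ are positive. Let $\mathrm{OPT}(d_0)$ be the infimum of (1) over layouts with spacing $d_0$.

The number $Z$ and the weights are fixed, and we compute exactly with constants derived from them. The letters $C$ and $c$ denote positive constants that depend only on these data and may change from line to line.

Let $\sigma(p)$ be the smallest radius of a square centered at $p$ that contains a whole pin. This function is 1-Lipschitz. Put

$$\Psi:=\int_Q\sigma(p)^{-2}\,dp .$$

Each pin contributes at least 1 over its own area. Integrating around each pin separately gives an upper bound, so

$$n\le\Psi\le 8n\ln(1+2W/s).$$

A defect that covers a pin covers its contacts. Hence $\operatorname{crit}(\Lambda)\ge\kappa_0\Psi$ for every layout, where $\kappa_0$ is the open weight of the contact plane.

We also compare with a much larger class. A *free layout* gives each net arbitrary compact sets in the wiring planes. Different nets are disjoint in each plane, and the projection of each net to $Q$ is connected and meets all its pins. We charge a free layout only

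$$\operatorname{crit}_0:=\kappa_0\Psi+\sum_{z\text{ wiring}}\int_Q\frac{\kappa^z_{\rm short}}{(t^z_{\rm short})^2}\,dp .$$

The wires of a layout form a free layout, with $\operatorname{crit}_0\le\operatorname{crit}$.

## 3. CRITICAL AREA OF PARALLEL WIRES

Consider an infinite periodic pattern of parallel wires of width $w$ and spacing $d$ in wiring plane $z$. As computed in [13, section 5], each wire costs

$$F_z(w,d):=4\kappa^z_{\rm short}\Big(\frac1d-\frac1{2d+w}\Big)+4\kappa^z_{\rm open}\Big(\frac1w-\frac1{2w+d}\Big)$$

per unit length. Let $\alpha_z$ be the minimum of $F_z(w,1-w)$ over $0<w<1$, attained at $w_z$.

The function $F_z$ has concave terms, because one defect can do harm in several places and is counted only once. Irregular patterns might therefore be cheaper than periodic ones. The next lemma excludes this.

LEMMA 1. *Let $I\subseteq Q$ be a segment perpendicular to the direction of wiring plane $z$. Suppose it meets axes of $h$ different nets in that plane. Then for all $\lambda\ge0$,*

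$$\int_I\phi_z\ \ge\ \alpha_z\big(2\lambda h-\lambda^2|I|\big)-C\lambda .$$

PROOF. We drop the index $z$, write $w=w_z$ and $d=1-w$, and assume $\lambda>0$. Choose one wire per net. Discard the at most two whose cross-section on the line of $I$ is not contained in $I$.

The remaining cross-sections and the gaps between them form an alternating sequence of at least $2h-5$ intervals, which we call *elements*. Let $a_j$ be the length of element $j$. Set $(\kappa_j,x_j):=(\kappa_{\rm open},w)$ for a cross-section and $(\kappa_j,x_j):=(\kappa_{\rm short},d)$ for a gap.

A defect containing an element causes a fault of the corresponding type. At distance $y$ from the midpoint of element $j$, the corresponding radius $t$ is thus at most $y+a_j/2$. Integration shows that element $j$ contributes at least $2\kappa_j/a_j$ over its own extent. It also shows that between the midpoints of elements $j-1$ and $j+1$, faults of their type contribute at least

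$$\kappa_{j-1}\Big(\frac2{a_{j-1}}+\frac2{a_{j+1}}-\frac4{a_{j-1}+a_j+a_{j+1}}\Big).\tag{2}$$

Put $\tau:=\min\{\kappa_{\rm short},\kappa_{\rm open}\}/(\alpha\lambda)$. While at least five elements remain and the second is shorter than $\tau$, delete the first two. Do the same at the other end. Each deleted pair contributes at least $2\alpha\lambda$ over its own extent. It therefore suffices to show that the $M$ remaining elements contribute at least $\alpha(\lambda M-\lambda^2|I|)-C\lambda$.

This is trivial for $M\le4$. Otherwise renumber the elements, sum (2) over $j=2,\dots,M-1$, and apply the Cauchy–Schwarz inequality in the form

$$\frac1{a_{j-1}+a_j+a_{j+1}}\le\frac{x_{j-1}^2/a_{j-1}+x_j^2/a_j+x_{j+1}^2/a_{j+1}}{(x_{j-1}+x_j+x_{j+1})^2}.$$

The resulting lower bound is linear in the numbers $1/a_j$. For a gap with $3\le j\le M-2$, the coefficient is

$$4\kappa_{\rm short}\Big(1-\frac{2d^2}{(2d+w)^2}\Big)-\frac{4\kappa_{\rm open}d^2}{(2w+d)^2}=-d^2\,\frac{\partial F}{\partial d}.$$

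For a cross-section it is $-w^2\,\partial F/\partial w$, by symmetry.

The two partial derivatives agree at the minimizer. As $F$ is homogeneous of degree $-1$, Euler's identity shows that both equal $-\alpha$. So each such element contributes $\alpha x_j^2/a_j\ge\alpha(2\lambda x_j-\lambda^2a_j)$. These terms sum to at least $\alpha(\lambda(M-5)-\lambda^2|I|)$.

The coefficients of $1/a_1$ and $1/a_M$ are positive. Those of $1/a_2$ and $1/a_{M-1}$ are at least $-C$. Since $a_2,a_{M-1}\ge\tau$, these two terms lose at most $C\lambda$. □

Define $\alpha_H$ by $1/\alpha_H:=\sum_{z\text{ horizontal}}1/\alpha_z$, and define $\alpha_V$ likewise. Let $\phi_H$ be the sum of $\phi_z$ over the horizontal planes. Suppose a vertical segment $I$ meets horizontal axes of $h$ different nets. Applying Lemma 1 with $\lambda\alpha_H/\alpha_z$ in plane $z$ and summing gives

$$\int_I\phi_H\ \ge\ \alpha_H\big(2\lambda h-\lambda^2|I|\big)-C\lambda .\tag{3}$$

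The same holds with the directions exchanged.

## 4. FRACTIONAL GLOBAL ROUTING

### 4.1 The global routing graph

Fix an integer $m\ge8$, put $q:=m^2$, and let $k$ be an integer with $q\le k<2q$. Starting from $Q$, split a square of side $\ell$ into four whenever it contains a point with $\sigma<k\ell$. The final squares are the *tiles*. A tile $T$ of side $\ell_T$ was not split, but its parent was. Hence

$$k\ell_T\le\sigma(p)<(2k+2)\ell_T\qquad(p\in T).\tag{4}$$

The graph $G_k$ has the tiles as vertices. Its edge set $E$ consists of the pairs of tiles that share a boundary segment of positive length, and $\ell_e$ denotes that length. The graph is planar. The tiles meeting any connected set induce a connected subgraph.

A tile is *regular* if all tiles touching it have its size. In that case $3T\cap Q$ is a union of such tiles. An edge is *regular* if both its ends are. For each pin we fix a tile containing its center, its *pin tile*.

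LEMMA 2.

*(a) $|E|\le Cq^2\Psi$.*

*(b) If the distance between two tiles is at most twice the larger side, then their sides differ by a factor of at most two.*

*(c) At most four pins meet $4T$, for any tile $T$. Each pin tile lies inside its pin.*

*(d) Let $R_k$ be the union of the squares $4T$ over the irregular tiles of $G_k$. Each point lies in $R_k$ for at most 16 values of $k$.*

PROOF. (a) By (4) there are at most $(2k+2)^2\Psi$ tiles, and $G_k$ is planar.

(b) Sides $\ell'\ge4\ell$ would give $k\ell'<(2k+2)\ell'/4+2\ell'$, which is false.

(c) On a pin of side $a$ we have $\sigma\le a$. If the pin meets $4T$, then $a\ge(k-2)\ell_T>4\ell_T$, so it contains a corner of $4T$. A pin tile has side at most $a/(2k)$.

(d) Let $T$ touch a tile of different size, and let $\ell$ be the smaller of the two sides. By (b) and (4), a common point has $2k\ell\le\sigma<(2k+2)\ell$. Every $p\in4T$ is within $5\ell$ of that point, so $\sigma(p)/(2\ell)\in[k-3,k+4]$. For fixed $p$ this leaves at most two values of $\ell$, and at most eight values of $k$ for each. □

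A regular edge gets weight $c_e:=\alpha_H$ if its tiles lie side by side, and $c_e:=\alpha_V$ otherwise. An irregular edge gets weight $c_e:=K$. The constant $K$ is fixed in the proof of Lemma 7 and depends only on $Z$ and the defect weights. For $f\in\mathbb R^E$ put

$$\|f\|:=\Big(\sum_{e\in E}c_ef_e^2\Big)^{1/2}.$$

A *routing* selects for each net a tree of $G_k$ containing its pin tiles. The *load* of an edge is the number of trees that use it. A *fractional routing* is a random routing, and its loads are the expected loads.

### 4.2 Nets near a tile

LEMMA 3. *In a free layout, let $h_T$ be the number of nets whose projection meets $2T$. Let $\phi$ be the total density of shorts in the wiring planes. Then*

$$h_T^2\le C\Big(1+\int_{4T\cap Q}\phi\Big).$$

*If the layout has spacing $d_0>0$, then also $h_T\le C(1+\ell_T/d_0)$.*

PROOF. By Lemma 2(c), at least $h_T-4$ of these nets have their pins outside $4T$. Each of them meets the boundary of every square concentric with $T$ of radius $r\in[\ell_T,2\ell_T]$. So for each $r$, one side of this square meets $j\ge(h_T-4)/(4Z)$ nets in a single plane. This gives the second claim.

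For the first, assume $j\ge2$ and choose one point of each net on that side. As in Lemma 1, a gap of length $a$ between consecutive points contributes at least $c/a$. The $j-1$ gaps have total length at most $4\ell_T$, so together they contribute at least $c(j-1)^2/\ell_T$. Now integrate over $r$. □

### 4.3 From layouts to fractional routings

LEMMA 4.

*(a) For every free layout and every $k$, there is a routing whose loads satisfy $\|f\|^2\le C(\operatorname{crit}_0+|E|)$.*

*(b) For every layout $\Lambda$, there are a value of $k$ and a fractional routing in $G_k$ with*

$$\|f\|\le(1+C/m)\sqrt{\operatorname{crit}(\Lambda)}+C\sqrt{|E|}.$$

*In both cases $f_e\le C_1(1+\ell_e/d_0)$ if the layout has spacing $d_0>0$, where $C_1$ is a constant.*

PROOF. The *patch* of a tile $T$ is the subgraph induced by the tiles meeting $4T$. It is connected. By Lemma 2(b), it contains every $T'$ with $2T\cap2T'\ne\emptyset$. Also by Lemma 2(b), every edge lies in boundedly many patches, and the squares $4T$ overlap boundedly.

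(a) Give each net the patches of all tiles that meet its projection or one of its pins. Their union is connected and contains the pin tiles, so it contains a suitable tree. The load $f_e$ is at most a constant plus the sum of $h_T$ over the patches containing $e$. Lemma 3 gives both bounds.

(b) By Lemma 2(d), we can choose $k$ such that $R_k$ carries at most $16\operatorname{crit}(\Lambda)/q$ of the critical area.

*Displacing the tiles.* Let $\xi$ be uniform in $(-\frac12,\frac12)^2$, and let $\operatorname{pr}$ be the coordinatewise projection onto $Q$. For a regular tile put

$$A_T:=\{p\in Q:\operatorname{pr}(p+\xi\ell_T)\in T\}.$$

For an irregular tile put $A_T:=2T\cap Q$. In both cases $A_T$ is closed and contained in $2T$.

These sets cover $Q$. This is clear for points of irregular tiles. If $p$ lies in a regular tile $T$, then $\operatorname{pr}(p+\xi\ell_T)$ lies in a tile $T'$ of the same size, and $p\in A_{T'}$ whether or not $T'$ is regular.

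For a regular edge $e$, the *displaced side* $I_e$ is the set of $p\in Q$ for which $\operatorname{pr}(p+\xi\ell_e)$ lies on the common side of its tiles. Let $S_N$ be the projection of the axes of net $N$. Give $N$ the following:

1. every regular edge $e$ such that $I_e$ meets $S_N$;
2. the patch of every irregular tile $T$ such that $2T$ meets $S_N$;
3. the patch of every tile that meets a pin of $N$.

*Connectivity.* Suppose that a point of $S_N$ lies in both $A_T$ and $A_{T'}$. If one of the tiles is irregular, item 2 connects them. If both are regular, their distance is less than the larger side, so they touch and have the same size. For almost every $\xi$, the set $S_N$ avoids all displaced tile corners. So the tiles share a side, and item 1 connects them.

Since $S_N$ is connected, all tiles $T$ with $A_T\cap S_N\neq\emptyset$ lie in one component. Item 3 attaches the pin tiles to it. Choosing a tree in this component for each net defines a fractional routing.

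Its loads satisfy $f_e\le a_e+b_e+C$. Here $a_e$ is the expected load from item 1, and $b_e$ is the sum of $h_T$ over the irregular tiles whose patch contains $e$. Since $a_e\le h_T$ for either end $T$ of $e$, Lemma 3 gives the bound in terms of $d_0$. It also gives

$$\|b\|^2\le C\big(\operatorname{crit}(\Lambda)/q+|E|\big).\tag{5}$$

*The main term.* Let $e$ be regular with common side $\{x_0\}\times J$, and write $\ell=\ell_e$. Then $I_e=\{x_0-\xi_1\ell\}\times J_\xi$ for an interval $J_\xi$. This interval has length $\ell$, or $(1\pm\xi_2)\ell$ at the boundary of the chip. In either case its expected length is $\ell$.

Almost surely, $I_e$ meets the sets $S_N$ only in horizontal axes. Apply (3) with $\lambda=a_e/\ell$, take expectations and multiply by $\ell$. This yields

$$\alpha_Ha_e^2-Ca_e\le\int_Q\psi_e\,\phi_H,\qquad \psi_e(x,y):=\mathbf 1\big[|x-x_0|<\ell/2\big]\cdot\Pr[y\in J_\xi].$$

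If $\psi_e(p)>0$, then $p\in2T$ for an end $T$ of $e$. As $T$ is regular, the tiles containing $p$ have side $\ell$. Thus all edges of this direction with $\psi_e(p)>0$ belong to one uniform grid, and their values $\psi_e(p)$ sum to at most 1 almost everywhere.

Summing over both directions gives $\|a\|^2\le\operatorname{crit}(\Lambda)+C\|a\|\sqrt{|E|}$. Hence $\|a\|\le\sqrt{\operatorname{crit}(\Lambda)}+C\sqrt{|E|}$. The claim follows from (5) and the triangle inequality. □

## 5. RIPUP AND REROUTE

We need not compute the fractional routing of Lemma 4, because a local optimum for suitable prices is almost as good. Put

$$U_e:=\min\big\{8n,\ \lceil8C_1(1+\ell_e/d_0)\rceil\big\},\qquad B:=|E|\big(2+2n(n+1)\max_ec_e\big),$$

with $U_e:=8n$ if $d_0=0$. The loads in Lemma 4 then satisfy $f_e\le U_e/8$. The price of edge $e$ for its $j$-th user is

$$p_e(j):=c_ej+g_e(j),\qquad g_e(j):=\min\{2^{j-U_e},B\}.$$

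We use the theorem of Borradaile, Klein and Mathieu [5]: for every fixed $\eta>0$, a Steiner tree of at most $1+\eta$ times the minimum length in an edge-weighted planar graph can be found in polynomial time.

**Yield Routing Algorithm**

*Input:* An instance, a spacing $d_0\ge0$ and an integer $m\ge8$.

*Output:* A layout.

① **For** $k:=q$ to $2q-1$ **do**: Build $G_k$ and choose any routing. Call **Reroute**$(N)$ for all nets $N$, and repeat until a full pass changes nothing.

② Among these routings, select one whose load vector $L$ has the smallest norm $\|L\|$.

③ Draw it as described in section 6.

**Procedure Reroute**$(N)$: Give edge $e$ the length $p_e(j+1)$, where $j$ is the number of other nets using $e$. Compute a $(1+1/m)$-approximate Steiner tree for $N$. Adopt it if the present tree is longer by a factor of more than $1+1/m$.

LEMMA 5. *For fixed $m$, step ① takes polynomial time. Suppose that $G_k$ has a fractional routing with $f_e\le U_e/8$ for all $e$. Then the final loads in $G_k$ satisfy*

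$$\|L\|\le(1+1/m)^2\|f\|+C\sqrt{|E|},\qquad L_e\le U_e+\log_2B .$$

PROOF. The potential $\sum_e\sum_{j\le L_e}p_e(j)$ is polynomially bounded. Each change lowers it by the difference between the two tree lengths, which is at least $\min_ec_e/m$. This bounds the running time.

Let $\gamma:=(1+1/m)^2\le2$. At termination, the tree $Y_N$ of net $N$ satisfies

$$\sum_{e\in Y_N}p_e(L_e)\le\gamma\sum_{e\in Y}p_e(L_e+1)$$

for every other tree $Y$ for $N$. Average over the fractional routing, sum over the nets, and use $g_e(j+1)\le2g_e(j)$. We obtain

$$\|L\|^2+\sum_eg_e(L_e)(L_e-4f_e)\le\gamma\sum_ec_ef_e(L_e+1).\tag{6}$$

Recall that $4f_e\le U_e/2$. A term of the sum on the left is nonnegative if $L_e\ge U_e/2$. Otherwise it is at least $-2^{-U_e/2}U_e/2\ge-1$. Therefore

$$\|L\|^2\le\gamma\|f\|\big(\|L\|+\|\mathbf 1\|\big)+|E|,$$

which implies $\|L\|\le\gamma\|f\|+\|\mathbf 1\|+\sqrt{|E|}$.

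If $L_e\ge U_e$, the term of $e$ is at least $g_e(L_e)$. As all loads are at most $n$, inequality (6) gives $g_e(L_e)<B$. Hence $2^{L_e-U_e}<B$. □

## 6. DETAILED ROUTING

Changing tracks and planes can be done at a constant-factor loss, but we cannot afford this loss everywhere. We therefore confine these operations to small switchboxes, which cover only a $1/m$ fraction of each regular tile.

### 6.1 Switchboxes

A *port* of a square is a point on one of its sides, together with a net and a wiring plane whose direction is perpendicular to that side.

LEMMA 6. *Consider a square of side $b$ and a number $J\ge1$. Suppose that ports on the same side and plane are at least $b/J$ apart, and that all ports are at least $b/(2J)$ from the corners. Put $\delta:=b/(C_0J)$ for a sufficiently large constant $C_0$.*

*Then the ports of each net can be joined inside the square by wires of width $\delta$ and vias of side $\delta$, and one prescribed net can be given a contact. Different nets are at least $\delta$ apart in every plane. Each port is an end of the axis of one wire, its* stub. *All shapes keep distance $\delta$ from all sides, except that a stub reaches the side of its port.*

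PROOF. Take the square to be $[0,b]^2$. There are at most $2ZJ$ ports. We choose *fresh* coordinates in $[b/4,b/2-\delta]\cup[b/2+\delta,3b/4]$. Each is at least $2\delta$ from all coordinates of ports and from all earlier fresh coordinates. We need at most $2Z(Z+1)J$ of them, so for large $C_0$ each of the two intervals always has room.

Every net gets a *trunk* in plane 1, at a fresh height and running from $b/4$ to $3b/4$. The contact, if required, is put under the middle of the trunk.

For a port in plane $z$, consider the sequence of planes $1,2,1$ if $z=1$, the sequence $2,1,2,1$ if $z=2$, and $z,z-1,\dots,1$ otherwise. We use one wire for each term. The first is the stub and the last is the trunk. Each intermediate wire lies on its own fresh coordinate and runs from its predecessor to its successor, with vias at both crossings. For the second wire, choose the coordinate in the half of the square nearer to the port. Extend all wire ends other than ports by $\delta/2$.

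Wires in one plane are parallel. Their axes are at least $2\delta$ apart unless they are stubs from opposite sides, and such stubs stop $\delta/2$ short of the middle. Vias lie within wires of their own net. The remaining claims follow from the choice of coordinates. □

### 6.2 Lanes and channels

LEMMA 7. *From a routing with loads $L$ one can construct in polynomial time a layout $\Lambda$ with*

$$\sqrt{\operatorname{crit}(\Lambda)}\le(1+C/m)\|L\|+Cm^3\sqrt{|E|}.$$

*All its widths, via sizes and spacings are at least $c\min_e\ell_e/(m(L_e+1))$.*

PROOF. *Lanes.* We assign each net to one of $m$ lanes. Let $L_{e,i}$ be the load of $e$ in lane $i$. Take the nets one at a time, and choose the lane that increases $\sum_{e,i}c_eL_{e,i}^2$ least. This increase is at most the average over all lanes, so in the end

$$\sum_ec_e\sum_i(L_{e,i}-L_e/m)^2\le\sum_ec_eL_e\le\|L\|\,\|\mathbf 1\|.$$

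Put $u_e:=1+\max_iL_{e,i}$ and $\nu_e:=mu_e$. The triangle inequality gives

$$\|\nu\|\le\|L\|+m\|\mathbf 1\|+m\sqrt{\|L\|\,\|\mathbf 1\|}\le(1+1/m)\|L\|+2m^3\|\mathbf 1\|.\tag{7}$$

*Boxes and channels.* Divide each regular tile into an $m\times m$ grid. The $i$-th square on its ascending diagonal is the *box* of lane $i$. An irregular tile is a single box, shared by all lanes.

Divide the common side of each edge $e$ into $m$ equal parts, numbered from the bottom or from the left. Sweep part $i$ perpendicularly in both directions until it reaches the boxes of lane $i$. The resulting rectangle is the *channel* $(e,i)$. It has width $\ell_e/m$. Its length is a multiple of $\ell_e/m$, at most $\ell_e$ and possibly zero. The boxes and the channels of one direction have disjoint interiors.

Let $\alpha$ be $\alpha_H$ or $\alpha_V$, according to the direction of the channel. In each plane $z$ of that direction, divide the channel into

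$$j_z:=\lceil u_e\alpha/\alpha_z\rceil$$

tracks of equal pitch. Then $j_z\le u_e\le\sum_zj_z$. Every net of lane $i$ that uses $e$ gets its own track. We draw a centered wire there, of width $w_z$ times the pitch. Its two ends are ports of the adjacent boxes. In a channel of length zero we keep only the ports.

Now apply Lemma 6 to each box. Take $J=\max u_e$ in a regular tile and $J=2\max\nu_e$ in an irregular tile, with the maximum over the edges at that tile. In a pin tile, give the net of the pin a contact in its box. By Lemma 2(c), this contact lies inside the pin. Every net is now connected.

*Small defects are harmless.* Let $\nu_T$ be the maximum of $\nu_e$ over all edges at tiles touching $T$. In these tiles, the following quantities are all at least $c\ell_T/\nu_T$: the widths, the parameters $\delta$ of the boxes, and the margins between a channel wire or stub and the border of its track.

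Choose $\delta_T:=c'\ell_T/\nu_T$ with a small constant $c'$, so that $2\delta_T$ is below all these quantities. We claim that a defect of radius at most $\delta_T$ centered in $T$ causes no fault.

It is too small to cause an open, and shorts in via planes are excluded by Lemma 6. Suppose it meets a shape in a box or channel $R$ of a horizontal plane. Then it does not reach the top or the bottom of $R$. If it stays inside $R$, it meets only one net. Otherwise it reaches a vertical side of $R$, so the shape is a stub or a channel wire ending there. The defect then stays within the height range of that track. In this range, the only shapes so close to the side are those ending at the same port, and they belong to one net. Vertical planes are symmetric.

This proves the claim. It also shows that different nets are disjoint, and it gives the bound on the feature sizes.

*Summation.* For $p\in T$, let $D(p)$ be the distance from $p$ to the lines of the $m\times m$ grid of $T$, including the boundary of $T$. Fix a plane and a fault type, with radius function $t$.

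If $t(p)\ge D(p)$, then $t(p)\ge\max\{D(p),\delta_T\}$. The set where $D\le r$ has area at most $4m\ell_Tr$. So these points contribute at most

$$C\int_T\max\{D,\delta_T\}^{-2}\le Cm\ell_T/\delta_T\le Cm\nu_T .$$

If $t(p)<D(p)$, the harmful defect lies in the interior of one box or channel.

- In a box, $t(p)\ge\delta/2$, so the box contributes at most $CJ^2$. This amounts to $(C/m)\max\nu_e^2$ for a regular tile and $C\max\nu_e^2$ for an irregular one.
- In a channel, $t(p)$ is at least its value in the infinite periodic pattern with the same pitch and width. In plane $z$, each of the $j_z$ periods costs $\alpha_z$ divided by the pitch, per unit length. So one channel contributes at most $m\alpha_zj_z^2$. All channels of $e$ together contribute at most
$$m^2\sum_z\alpha_zj_z^2\le\alpha\nu_e^2+Cm\nu_e .$$

Every edge at an irregular tile is irregular. Hence, with a constant $K$ that depends only on $Z$ and the defect weights,

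$$\operatorname{crit}(\Lambda)\le\sum_{e\text{ regular}}c_e\nu_e^2+K\sum_{e\text{ irregular}}\nu_e^2+\frac Cm\sum_e\nu_e^2+Cm\sum_e\nu_e .$$

This is the constant $K$ of section 4.1. The right side is at most $(1+C/m)\|\nu\|^2+Cm\|\nu\|\sqrt{|E|}$, and (7) completes the proof. □

## 7. RESULTS

### 7.1 Approximation guarantees

THEOREM 8. *Fix $0<\epsilon\le1$. Consider an instance as in section 2 and a number $d_0\ge0$ such that a layout with spacing $d_0$ exists. (For $d_0=0$ one always does.) With a suitable $m=O(1/\epsilon)$, the Yield Routing Algorithm computes in polynomial time a layout $\Lambda$ with*

$$\operatorname{crit}(\Lambda)\le(1+\epsilon)\,\mathrm{OPT}(d_0)+C\epsilon^{-11}\Psi .$$

*All widths, via sizes and spacings of $\Lambda$ are at least $c_\epsilon\min\{d_0,\ s/\log\Psi\}$, where $c_\epsilon>0$ does not depend on the instance.*

PROOF. By Lemma 2(a), every $G_k$ has polynomial size and $\sqrt{|E|}\le Cm^2\sqrt\Psi$. Let $\Lambda^*$ be any layout with spacing $d_0$. Lemmas 4(b) and 5 apply to at least one $k$, so the routing selected in step ② satisfies

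$$\|L\|\le(1+C/m)\sqrt{\operatorname{crit}(\Lambda^*)}+Cm^2\sqrt\Psi .\tag{8}$$

Lemma 7 gives

$$\sqrt{\operatorname{crit}(\Lambda)}\le(1+C/m)\|L\|+Cm^5\sqrt\Psi .\tag{9}$$

Combine these and square, using $(a+b)^2\le(1+1/m)a^2+(1+m)b^2$. This yields

$$\operatorname{crit}(\Lambda)\le(1+C/m)\operatorname{crit}(\Lambda^*)+Cm^{11}\Psi .$$

Now take $m=\lceil C/\epsilon\rceil$ with $C$ large enough.

For $d_0>0$, Lemmas 4(a) and 5 show that $L_e\le C(\ell_e/d_0+\log(q\Psi))$ for every $k$. By (4), $\ell_e\ge cs/q$. The feature size bound follows from Lemma 7. □

For $d_0=0$ we have $\operatorname{crit}(\Lambda)\ge\mathrm{OPT}(0)$. So (8) and (9) also show that the global routing value $\|L\|^2$ differs from the true optimum by at most $\epsilon\,\mathrm{OPT}(0)+C\epsilon^{-11}\Psi$.

The additive term is of lower order whenever there are many long nets. Suppose that $h$ nets have pins in both the left and the right third of the chip. Applying (3) with $\lambda=h/W$ to all vertical lines in the middle third gives

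$$\mathrm{OPT}(0)\ge(\alpha_Hh^2-Ch)/3 .$$

If $h\ge n^\beta$ for a fixed $\beta>1/2$ and $W/s$ is polynomial in $n$, then $\Psi=o(\mathrm{OPT}(0))$. The approximation ratio is then $1+\epsilon+o(1)$.

THEOREM 9. *The layout of Theorem 8 satisfies*

$$\operatorname{crit}(\Lambda)\le C\epsilon^{-10}\operatorname{crit}_0(\Lambda')$$

*for every free layout $\Lambda'$ with spacing $d_0$. In particular, for $d_0=0$ and $\epsilon=1$ the algorithm is a constant-factor approximation on every instance.*

PROOF. Lemmas 4(a) and 5 give $\|L\|^2\le C(\operatorname{crit}_0(\Lambda')+m^4\Psi)$. Insert this into (9) and use $\kappa_0\Psi\le\operatorname{crit}_0(\Lambda')$. □

Theorem 8 charges for every severed wire, as is appropriate for trees. Theorem 9 remains valid if redundant wiring is allowed and an open counts only when it disconnects a net.

To see this, note that $\operatorname{crit}_0$ is still a lower bound in that model. In our layout, every wire is at least as long as it is wide. Moreover, every connection between shapes contains a cross-section of each wire at a via, or of the narrower wire at a port. So a square defect that contains no cross-section and no whole via leaves every net connected.

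### 7.2 Free placement

Let $H$ be a simple graph with maximum degree at most $\Delta$ and no isolated vertices. A *placement* chooses a chip and pairwise disjoint squares of arbitrary sizes in it, one *cell* for each vertex. A cell of side $a$ contains one pin of side $a/(2\Delta)$ for each incident edge. Each edge of $H$ is a net. Let $\mathrm{cr}(H)$ denote the crossing number.

THEOREM 10. *For fixed $\Delta$, the infimum of $\mathrm{OPT}(0)$ over all placements of $H$ is $\Theta(|V(H)|+\mathrm{cr}(H))$.*

PROOF. Constants may now depend on $\Delta$. We use $m=8$ and $k=64$. On a cell of side $a$ we have $\sigma\le a$. So by (4), each tile meets at most four cells.

*Lower bound.* Let $\Lambda$ be a layout for some placement. Then $\operatorname{crit}(\Lambda)\ge\kappa_0\Psi\ge\kappa_0|V(H)|$. By Lemmas 2(a) and 4(a), there is a routing with $\sum_e(f_e+1)^2\le C\operatorname{crit}(\Lambda)$.

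Add to each net the edges between tiles that meet its two cells. This raises each load by at most $4\Delta$. Put each vertex at a generic point of its cell. Draw each edge of $H$ along a simple path of tiles in the subgraph of its net, with one straight segment per tile and in general position. Two edges cross at most once per tile. Hence

$$\mathrm{cr}(H)\le C\sum_e(f_e+1)^2\le C\operatorname{crit}(\Lambda).$$

*Upper bound.* Replace the crossings of an optimal drawing by vertices. This gives a planar graph of bounded degree in which the edges of $H$ are edge-disjoint paths. Extend it to a triangulation $H'$ of bounded degree with $O(|V(H)|+\mathrm{cr}(H))$ vertices [9]. Surround $H'$ by two further triangles and triangulate the two rings between them.

By Koebe's theorem [10], the result is the tangency graph of a packing of discs. Let $r_v$ be the radius of disc $v$. The ring lemma [16] states that the neighbors of an interior disc $v$ have radius at least $cr_v$, where $c$ depends only on the degree. All vertices of $H'$ and all their neighbors are interior. So around every $v\in H'$, the neighboring radii are $\Theta(r_v)$. By compactness of the set of such configurations, every disc not adjacent to $v$ is at distance at least $cr_v$ from disc $v$.

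Put a cell of side $r_v$ at the center of each disc $v\in H'$. A cell that does not represent a vertex of $H$ gets one auxiliary pin, which serves only to define the tiles. Let $r^*$ be the radius of an outer disc of $H'$. Choose a chip of side $O(r^*)$ containing all discs of $H'$.

Consider the triangle spanned by the centers of an inner face of $H'$, with radii $\Theta(r)$. We claim that $\sigma=\Theta(r)$ on this triangle. The upper bound is clear. For the lower bound, pins in the three discs or in their neighbors have side $\Omega(r)$. A segment from the triangle to any other disc crosses the boundary of the triangle, which is covered by the three discs. Such a segment therefore has length $\Omega(r)$. The same argument gives $\sigma=\Omega(r^*)$ outside the outer triangle of $H'$.

Each triangle thus contributes $O(1)$ to $\Psi$, and so does the outside. Hence $\Psi=O(|V(H)|+\mathrm{cr}(H))$.

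Route each net through the tiles that meet its two cells or its polygonal path of centers. By (4), a tile of side $\ell$ meets only triangles of diameter $\Theta(\ell)$ and area $\Theta(\ell^2)$, so it meets boundedly many. All loads are therefore bounded. Lemmas 7 and 2(a) give a layout of critical area $O(|E|)=O(\Psi)$. □

## 8. CONCLUSION

In gridless routing without blockages, a quadratic global routing cost predicts the minimum critical area up to a factor $1+\epsilon$ and an additive term proportional to the critical area of the pins. The prediction can be realized by an actual layout in polynomial time. With free placement and scalable cells, the optimum is determined up to a constant factor by the size and the crossing number of the netlist.

The constants in our construction are far too large for direct use, and minimum spacing rules are met only approximately. We do not know whether the additive term can be removed. Extending the bounds to blockages and to wires of prescribed width would bring them closer to industrial instances.
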